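\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{The Recovery Threshold for Sparse Power-Law\\ Geometric Graphs on Euclidean Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random graphs whose nodes carry latent points in the unit ball of $\R^d$, $d\ge3$, and whose link function is a narrow window around orthogonality. Araya Valdivia proposed such a link to obtain power-law degrees in a geometric model. We determine how much of the geometry can be recovered from one graph when the mean degree $c$ is bounded and the width $\eps_n$ of the window tends to zero, more slowly than $\log n/\sqrt n$. There is an explicit threshold $c^*\le 2(d-1)$. Below it, no estimator consistently recovers the directions of a positive fraction of the nodes. Above it, an estimator that knows only $d$ recovers an explicit fraction $\theta(c)>0$ of the directions, up to signs and a common rotation, with error of order $\eps_n$. The order of the error is optimal, and so is the fraction, for all but countably many $c$. The threshold vanishes when the degrees have a tail of exponent less than two. The proofs combine a counting inequality for bounded-degree systems of constraints with a measurable form of the fundamental theorem of projective geometry.
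\end{abstract}

\section{Introduction}

Latent space models explain the edges of a network by hidden positions of its nodes. Observed networks are often sparse and have heavy-tailed degrees, while the estimation theory is most complete for dense, homogeneous graphs. Araya Valdivia \cite{Ara} moved the latent points from the sphere \cite{AD} to the ball in order to have both a power law and a recoverable geometry. The two aims are pursued there with different links. The power law comes from
\[f_\alpha(t)=\min(1,\alpha/t^2),\]
which joins nearly orthogonal points and turns points near the origin into hubs. The Gram matrix estimator requires an eigengap, which vanishes for $f_\alpha$ because this link is even. This leaves open whether the geometry of the power-law graph can be recovered.

We answer this question at bounded mean degree. For fixed $\alpha$ all expected degrees are comparable, so we let $\alpha=\eps_n^2$ tend to zero and thin the edges to get mean degree $c$. The graph then has the same local limit as a random graph with prescribed expected degrees and no geometry. Nevertheless, above an explicit value $c^*$, it determines a positive fraction of the latent directions to within $O(\eps_n)$. We find the threshold, the fraction and the rate, each with a matching impossibility result.

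The closest statistical result at bounded degree is due to Eldan, Mikulincer and Pieters \cite{EMP}. They show that a spectral estimator on the sphere reaches a prescribed accuracy once the squared eigengap is large compared with the supremum of the kernel. That supremum diverges here. Sharp recovery conditions have recently been obtained in growing dimension, again by spectral methods \cite{MWX,FZ}. Our threshold is not spectral: for uniform points it is at most $2(d-1)$, whereas the Kesten--Stigum bound is $d(d-2)$.

The threshold comes from counting constraints. A direction has $d-1$ degrees of freedom, and $c^*$ is the point at which a subgraph of linear size acquires more than $d-1$ edges per node. For Erd\H os--R\'enyi graphs this is the orientability threshold of \cite{CSW,FR}. It governs generic rigidity, as shown by Kasiviswanathan, Moore and Theran \cite{KMT} in the plane and by Peled \cite{Pel} in every dimension. Rigidity was connected with Gram matrix completion in \cite{SC}. Those results concern exact measurements of a generic configuration, on a graph chosen independently of it. They give no bound on the amplification of noise, and a flexible framework need not be able to move far. In our problem the graph is the only observation. It is generated by the configuration, the constraints hold only approximately, and they may have degenerate solutions, such as proper $d$-colourings. We use no result from rigidity theory.

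Several ideas are borrowed. The combinatorial input is the theory of balanced loads \cite{Haj,AS} and the limit theorem of \cite{LLM}. The subsampling in Lemma \ref{lem:count} is inspired by sample compression \cite{LW}. Constraining limits of labellings by a first moment bound is in the spirit of \cite{BS}. A probabilistic fundamental theorem of projective geometry over finite fields appears in \cite{KLOS}. Our measurable version uses the contraction property of boundary actions \cite{Jaw} and a self-correction argument as in \cite{BLR}.

\subsection{Notation}

Throughout, $d\ge3$ is fixed and $D=d-1$. We write $\B^d$ for the unit ball of $\R^d$, $\Sp$ for the unit sphere, $\sigma$ for the uniform law on $\Sp$, and $\RP$ for the space of lines $[u]$ through the origin. The law of a uniformly random orthogonal pair of unit vectors is $m$. Put $\dist(u,v)=\min(\|u-v\|,\|u+v\|)$. For unit vectors $u_B=(u_j)_{j\in B}$, let $\Delta(u_B)$ be the $|B|$-dimensional volume of the parallelepiped they span, with $\Delta(u_\emptyset)=1$. It does not increase when $B$ grows.

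A graph $G$ has nodes $[n]$, edge set $E$ and neighbourhoods $N(i)$, and $e(S)$ counts the edges of the induced graph $G[S]$. ``Whp'' means with probability tending to one. Constants $C$ may depend on the model, but not on $n$ or on the small parameters chosen in proofs.

\section{Sparse Random Geometric Graphs on Balls}

Let $X_i=R_iU_i$, $i\in[n]$, be independent points with a common spherically symmetric law on $\B^d\setminus\{0\}$, where $R_i=\|X_i\|$. We assume $\E[R^{-1}\log(2/R)]<\infty$. This covers the laws $F_\nu$ of \cite{Ara}, with densities proportional to $(1-\|x\|^2)^{\nu-1/2}$. The \emph{weight} of node $i$ is
\[w_i=R_i^{-1}/\E R^{-1}.\]
Weights have mean one and are bounded away from zero.

Let $\varphi:\R\to[0,1]$ be measurable, with $\int\varphi>0$ and $\varphi(t)\le C/(1+t^2)$. Given the points, the edges of $G$ are independent, with probabilities
\[p_{ij}=f_n(\ip{X_i}{X_j}),\qquad f_n(t)=\rho_n\varphi(t/\eps_n).\]
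The choice $\varphi(t)=\min(1,t^{-2})$ gives $f_n=\rho_nf_\alpha$ with $\alpha=\eps_n^2$. Let $b_d$ be the density of $\ip{U_1}{U_2}$ at zero. Our standing assumption is
\begin{equation}\label{eq:regime}
\eps_n\to0,\qquad \frac{n\eps_n^2}{\log^2n}\to\infty,\qquad n\rho_n\eps_n\,b_d\,(\E R^{-1})^2\int\varphi\ \to\ c\in(0,\infty).
\end{equation}
In particular $\rho_n\to0$. We often write $\eps$ for $\eps_n$. With $k_\eps(u,v)=\eps/(\eps^2+\ip uv^2)$, we have
\begin{equation}\label{eq:dom}
np_{ij}\le \frac{C}{R_iR_j}\,k_{\eps/(R_iR_j)}(U_i,U_j)\le \frac{C}{(R_iR_j)^2}\,k_\eps(U_i,U_j).
\end{equation}
Moving $u$ or $v$ by $O(\eps)$ changes $k_\eps(u,v)$ by a bounded factor.

\subsection{Degrees and the local limit}

\begin{proposition}\label{prop:local}
Mark each node by $X_i$ and each edge by $\ip{X_i}{X_j}/\eps$. Then $G$ converges locally in probability to the following tree. The root has the law of $X_1$, and a node of weight $w$ has $\Poi(cw)$ children. Independently for each child, the weight is size-biased, the direction is uniform on the equator of the parent's direction, and the edge mark has density $\varphi/\int\varphi$. The degrees are uniformly integrable, and $|E|/n\to c/2$ in probability.
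\end{proposition}

Thus the limiting degree is the mixed Poisson variable $\Poi(cw)$. The weighted tree is independent of the direction of its root.

\section{Main results}

For even $\varphi$ the graph carries no information on the signs of the $U_i$. We therefore judge an estimator $\tilde U\in\Sp^n$ by the fraction of axes that it locates to within $\delta$:
\[\mathcal A_\delta(\tilde U)=\max_{O\in O(d)}\frac1n\big|\{i:\dist(\tilde U_i,OU_i)\le\delta\}\big|.\]
Define
\[\Lambda_c(x)=\E\big(\Poi(xw)-D\big)^+-\frac{x^2}{2c},\qquad x\ge0,\]
where the expectation includes $w$. Let $x_-$ and $x_+$ be the smallest and largest maximizers of $\Lambda_c$. They lie in $[0,2c]$. Put
\begin{equation}\label{eq:theta}
\theta_\pm(c)=\P\big(\Poi(x_\pm w)\ge D\big),\qquad c^*=\inf_{x>0}\frac{x^2}{2\,\E(\Poi(xw)-D)^+}.
\end{equation}
Then $\theta_+(c)=0$ for $c<c^*$ and $\theta_-(c)>0$ for $c>c^*$. The maximum of $\Lambda_c$ is convex in $1/c$, with one-sided derivatives $-x_\pm^2/2$. Hence $\theta_-$ and $\theta_+$ have a common value $\theta(c)$ outside a countable set of $c$.

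Our estimator makes adjacent nodes as nearly orthogonal as possible, while avoiding degenerate configurations. For $u\in\Sp^n$ let
\[\tau_i(u)=\max\{\log(1/\Delta(u_B)):B\subset N(i),\ |B|\le D\}.\]
Call $u$ \emph{spread} if its empirical measure is within Wasserstein distance $1/\log n$ of $\sigma$ and $\sum_i\tau_i(u)\le A_d(n+|E|)$. The constant $A_d$ depends only on $d$ and is fixed in Lemma \ref{lem:typical}. Let $\hat U$ minimize
\[\res(u)=\inf\Big\{r>0:\sum_{ij\in E}\log\big(1+\ip{u_i}{u_j}^2/r^2\big)\le n\Big\}\]
over the compact set of spread configurations. If this set is empty, $\hat U$ is arbitrary. The estimator uses only $G$ and $d$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\delta_n/\eps_n\to\infty$, then $\mathcal A_{\delta_n}(\hat U)\ge\theta_-(c)-o_\P(1)$.
\item[(ii)] If $\delta_n\to0$, every estimator satisfies $\mathcal A_{\delta_n}(\tilde U)\le\theta_+(c)+o_\P(1)$.
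\item[(iii)] If $\delta_n/\eps_n\to0$, every estimator satisfies $\mathcal A_{\delta_n}(\tilde U)=o_\P(1)$.
\end{enumerate}
In (ii) and (iii) the estimator may know the model and all the norms $R_i$.
\end{theorem}

So the best achievable fraction is the same number $\theta(c)$ at every precision $\eps_n\ll\delta_n\ll1$. The next section states the elements of the proof. Auxiliary lemmas are in Appendix \ref{app:useful} and proofs are in Appendix \ref{app:proofs}.

\section{Loads, counting and rigidity}

\subsection{Balanced loads}

An \emph{allocation} divides a unit mass between the two ends of each edge. The \emph{load} of a node is the mass that it receives. We use the following facts from \cite{Haj} and \cite[Secs.~5--7]{AS}. Every finite graph has a balanced allocation, in which no edge gives mass to the end with strictly larger load. The balanced loads $\ell_i$ are unique and do not decrease when an edge is added. The set $S_t=S_t(G)=\{i:\ell_i>t\}$ maximizes $e(S)-t|S|$. Under local convergence to a limit of finite mean degree, the loads converge jointly with the graph to a measurable function of the limit \cite[Prop.~6.2 and its proof]{AS}.

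Call a set $T=T(G)$ \emph{local} if, for each $\kappa>0$, its indicator agrees whp on all but $\kappa n$ nodes with a fixed function of the unmarked ball of some fixed radius. By Proposition \ref{prop:local}, $|T|/n$ then converges in probability to a constant, and
\begin{equation}\label{eq:equi}
\frac1n\sum_{i\in T}w_i\delta_{U_i}\to z(T)\,\sigma
\end{equation}
for a constant $z(T)$. The set $S_t$ is local for all but countably many $t$, and we always avoid the exceptional levels. Let $\cl(T)$ consist of $T$ and all nodes with at least $D$ neighbours in $T$. It is local if $T$ is.

\begin{proposition}\label{prop:sizes}
Let $\kappa>0$. For small enough $\eta>0$ and $k=\lceil1/\eta\rceil$, whp
\[|S_{D-\eta}|\le(\theta_+(c)+\kappa)n,\qquad |\cl^{k+1}(S_{D+\eta})|\ge(\theta_-(c)-\kappa)n.\]
\end{proposition}

\subsection{A counting inequality}

Both sides of the threshold rest on the next lemma. Suppose that each node chooses at most $D$ constraints. The lemma allows us to integrate each node as if all the others were fixed, at a cost $e^{O(n)}$, although the dependencies contain cycles.

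\begin{lemma}\label{lem:count}
Let $(\Omega,\mu)$ be a probability space, let $I\subset[n]$, and let $\Omega_i\subset\Omega$ be measurable for $i\in I$. For $i\in I$ and $B\subset[n]\setminus\{i\}$ with $|B|\le D$, let $a_{i,B}\ge0$ be a function of $\omega\in\Omega^I$ that depends only on $\omega_i$ and $\omega_{B\cap I}$. Put $H_i=\sum_Ba_{i,B}$. Suppose that
\[a_{i,\emptyset}=1,\qquad a_{i,B\cup\{j\}}\le\beta a_{i,B}\ \ (j\notin B),\qquad H_i\le M,\qquad \int_{\Omega_i}a_{i,B}\,d\mu(\omega_i)\le b_{i,B},\]
for constants with $b_{i,\emptyset}>0$, $\log M\ge2$ and $\beta\log^2M\le1$. Then, with $b_i=\sum_Bb_{i,B}$,
\[\int_{\prod_i\Omega_i}\prod_{i\in I}H_i\,d\mu^{\otimes I}\le e^{C_Dn}\prod_{i\in I}b_i^{\,1-1/\log M}.\]
\end{lemma}

By Lemma \ref{lem:typical}, there is a constant $L_1$ such that whp both $u=U$ and $u=\hat U$ satisfy
\begin{equation}\label{eq:fit}
|E|+\sum_i\tau_i(u)+\sum_{ij\in E}\log\big(1+\ip{u_i}{u_j}^2/\eps^2\big)\le L_1n.
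\end{equation}
Let $\Sigma$ be a maximal $\eps$-separated subset of $\Sp$, and let $\bar u_i\in\Sigma$ be nearest to $u_i$. Call $S$ \emph{$\eta$-overbraced} if some allocation of $G[S]$ gives every node of $S$ load at least $D+\eta$. On such a set, $D$ edges per node use up the freedom in choosing $u$. The surplus edges then behave like a fresh sample, in the following sense.

\begin{proposition}\label{prop:surplus}
For all $\eta,\kappa,L>0$ there is $\gamma>0$ with the following property for large $n$. Condition on points with $\sum_{i<j}p_{ij}\le Ln$. For each $S\subset[n]$ and $s\in\Sigma^S$, fix a set $\mathcal Z(S,s)$ of pairs in $S$ with $\sum_{ij\in\mathcal Z(S,s)}p_{ij}\le\gamma n$. With probability at least $1-e^{-n}$,
\[|E\cap\mathcal Z(S,\bar u_S)|\le\kappa n\]
for every $\eta$-overbraced $S$ and every $u$ satisfying \eqref{eq:fit}.
\end{proposition}

\subsection{Limits of the estimator}\label{sec:limits}

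Fix $h\in(0,1)$ and obtain $G_1$ from $G$ by deleting each edge independently with probability $h$. Then $G_1$ follows our model with mean degree $(1-h)c$. The set $S=S_{D+\eta}(G_1)$ is $\eta$-overbraced in $G$. Assume that $z=z(S)>0$.

Let $\mathcal Y$ be a compact metric space. We consider labels $Z_i=(U_i,\zeta(U_i,\hat U_i))\in\Sp\times\mathcal Y$. The map $\zeta$ may depend on all the data. It must belong to a deterministic family of $n^{O(1)}$ maps whose Lipschitz constants in the second argument are uniformly $o(1/\eps_n)$. Define
\[\pi_n=\frac1n\sum_{i\in S}w_i\delta_{Z_i},\qquad Q_n=\frac1n\sum_{(i,j)\in S^2:\ ij\in E}\delta_{(Z_i,Z_j)}.\]
For a measure $\pi$ on $\Sp\times\mathcal Y$ with first marginal $z\sigma$, let $\pi_u$ be the conditional law of the second coordinate. Let $P_\pi$ be the law of $((u,y),(v,y'))$, where $(u,v)\sim m$ and then $y\sim\pi_u$ and $y'\sim\pi_v$ independently.

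\begin{proposition}\label{prop:limit}
Every subsequence has a further subsequence along which, on a suitable coupling, $(\pi_n,Q_n)$ converges weakly almost surely. The limit $(\pi,Q)$ has the following properties.
\begin{enumerate}
\item[(a)] $Q\ne0$ and $Q\ll P_\pi$.
\item[(b)] If $\Gamma$ is closed and $Q(\Gamma\times\Gamma^c)=0$, then $\pi(\Gamma)=0$ or $\pi(\Gamma^c)=0$.
\item[(c)] Let $\Gamma\mapsto\Gamma^*$ be an involution on a family of closed sets with $\pi$-null pairwise intersections. If $Q$ is carried by countably many products $\Gamma\times\Gamma^*$, then $\pi$ is carried by a single $\Gamma$, and $\Gamma=\Gamma^*$.
\end{enumerate}
\end{proposition}

\subsection{Measurable rigidity}

For $A\in PGL_d(\R)$ and a traceless matrix $M$, put
\[\Gamma_A=\{(u,[Au]):u\in\Sp\},\qquad \Gamma'_M=\{(u,Mu-\ip{Mu}uu):u\in\Sp\}.\]
Part (a) below gives consistency of $\hat U$. Its linearization (b) gives the rate.

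\begin{proposition}\label{prop:rigid}
Let $\pi$ have first marginal $z\sigma$, with $z>0$.
\begin{enumerate}
\item[(a)] Suppose that $\pi$ lives on $\Sp\times\RP$ and has absolutely continuous second marginal. Then the restriction of $P_\pi$ to $\{y\perp y'\}$ is carried by countably many sets $\Gamma_A\times\Gamma_{A^{-T}}$.
\item[(b)] Suppose that $\pi$ lives on $\{(u,y)\in\Sp\times\R^d:y\perp u\}$. Then the restriction of $P_\pi$ to $\{\ip yv+\ip u{y'}=0\}$ is carried by countably many sets $\Gamma'_M\times\Gamma'_{-M^T}$.
\end{enumerate}
\end{proposition}

\section{The effect of the power law}

Under $F_\nu$ we have $\P(R<r)\asymp r^d$ as $r\to0$, so the limiting degree satisfies $\P(\Poi(cw)\ge k)\asymp k^{-d}$. The tail exponent $d/2$ found in \cite{Ara} comes from an auxiliary degree function in which the truncation of $f_\alpha$ is dropped. Other radial laws give every tail exponent greater than one.

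\begin{corollary}
We always have $c^*\le2D$. If $\E w^2<\infty$, as under every $F_\nu$, then $c^*>0$ and the recoverable fraction jumps at $c^*$. If $\P(w>t)\ge t^{-a}$ for some $a<2$ and all large $t$, then $c^*=0$.
\end{corollary}

\begin{proof}
For the first claim take $x=2D$ in \eqref{eq:theta} and use Jensen's inequality. For integers $N\ge0$ we have $(N-D)^+\le\min\{\binom N2,\binom N3\}$. If $\E w^2<\infty$, dominated convergence gives $\E(\Poi(xw)-D)^+=o(x^2)$ as $x\to0$. Hence $c^*>0$, and $x_-$ stays away from zero as $c\downarrow c^*$. In the last case the same expectation is at least a constant times $\P(w>1/x)\ge x^a$.
\end{proof}

For uniform points in $\B^3$, evaluating \eqref{eq:theta} gives $c^*\approx3.22$, where the fraction jumps from $0$ to about $0.52$. The Kesten--Stigum bound of the tree in Proposition \ref{prop:local} is $c=D^2/\E w^2$, which equals $d(d-2)$ for uniform points. For these points and every $d\ge4$, consistent recovery therefore begins strictly below that bound.

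\section{Conclusions and future work}

The power-law graph on the ball determines a positive fraction of its latent directions at bounded degree, and a count of constraints gives the exact threshold and fraction. Three questions remain. First, we have no polynomial-time algorithm for $\hat U$, and the gap to the Kesten--Stigum bound suggests a hard phase. Second, Lemma \ref{lem:count} forces $\eps_n\gg\log n/\sqrt n$. Narrower windows, including the unthinned model with $\eps_n\asymp1/n$, are not covered. Third, part (ii) of Theorem \ref{thm:main} excludes consistent estimation below $c^*$, but it does not exclude a weak correlation with the truth.

\begin{thebibliography}{99}\small
\bibitem{AS} V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.} 26 (2016), 305--327.
\bibitem{Ara} E. Araya Valdivia. Random geometric graphs on Euclidean balls. arXiv:2010.13734, 2020.
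\bibitem{AD} E. Araya Valdivia and Y. De Castro. Latent distance estimation for random geometric graphs. \emph{NeurIPS}, 2019.
\bibitem{BS} \'A. Backhausz and B. Szegedy. On large-girth regular graphs and random processes on trees. \emph{Random Structures Algorithms} 53 (2018).
\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47 (1993).
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31 (2007).
\bibitem{CSW} J. Cain, P. Sanders and N. Wormald. The random graph threshold for $k$-orientability and a fast algorithm for optimal multiple-choice allocation. \emph{SODA}, 2007.
\bibitem{DX} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{EMP} R. Eldan, D. Mikulincer and H. Pieters. Community detection and percolation of information in a geometric setting. arXiv:2006.15574, 2020.
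\bibitem{FZ} M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
\bibitem{FR} D. Fernholz and V. Ramachandran. The $k$-orientability thresholds for $G_{n,p}$. \emph{SODA}, 2007.
\bibitem{Haj} B. Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Trans. Inform. Theory} 36 (1990), 1398--1414.
\bibitem{Jaw} W. Jaworski. Strongly approximately transitive group actions, the Choquet--Deny theorem, and polynomial growth. \emph{Pacific J. Math.} 165 (1994).
\bibitem{KMT} S. P. Kasiviswanathan, C. Moore and L. Theran. The rigidity transition in random graphs. \emph{SODA}, 2011.
\bibitem{KLOS} J. Koll\'ar, M. Lieblich, M. Olsson and W. Sawin. Topological reconstruction theorems for varieties. arXiv:2003.04847, 2020.
\bibitem{LLM} M. Leconte, M. Lelarge and L. Massouli\'e. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. \emph{SODA}, 2013. arXiv:1207.1659.
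\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{MWX} C. Mao, Y. Wu and J. Xu. Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998, 2026.
\bibitem{Pel} Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711, 2026.
\bibitem{SC} A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. \emph{SIAM J. Matrix Anal. Appl.} 31 (2010).
\end{thebibliography}

\appendix

\section{Useful results}\label{app:useful}

\begin{lemma}\label{lem:int}
For unit vectors $v_B$ with $|B|\le D$,
\[\Delta(v_B)\int\prod_{j\in B}k_\eps(u,v_j)\,d\sigma(u)\le C.\]
If $|B|\le D-1$ and the integral is restricted to $\{\dist(u,u_0)\le\delta\}$, the bound improves to $C\delta$.
\end{lemma}

\begin{proof}
Since $k_\eps(u,v)\le k_\eps(ru,v)$ for $0\le r\le1$, it suffices to integrate over the corresponding cone in $\B^d$. The map $x\mapsto(\ip x{v_j})_{j\in B}$ has Jacobian $\Delta(v_B)$, its fibres in $\B^d$ have bounded volume, and $\int\eps(\eps^2+t^2)^{-1}dt=\pi$. If $|B|\le d-2$, the fibres contain a direction orthogonal to $u_0$. The restricted cone has width at most $2\delta$ in that direction.
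\end{proof}

\begin{lemma}\label{lem:typical}
There are $A_d$, depending only on $d$, and a constant $L\ge1$ such that whp $U$ is spread, $\res(U)\le L\eps$, and
\begin{equation}\label{eq:typical}
|E|+\sum_{i<j}p_{ij}+\sum_{ij\in E}\log\frac1{R_iR_j}+\sup_{u\in\Sp}\sum_jk_\eps(u,U_j)\le Ln.
\end{equation}
Consequently $U$ and $\hat U$ satisfy \eqref{eq:fit} whp.
\end{lemma}

\begin{proof}
Let $s_{ij}=\ip{X_i}{X_j}/\eps$. The density of $\ip{U_1}{U_2}$ is bounded, so \eqref{eq:dom} gives, for $g\ge0$,
\[n\,\E[p_{12}\,g(R_1,R_2,s_{12})]\le C\,\E\Big[w_1w_2\int g(R_1,R_2,s)\frac{ds}{1+s^2}\Big].\]
For continuous $g$ with finite right side, truncation and Proposition \ref{prop:local} show that $n^{-1}\sum_{ij\in E}g$ converges in probability to its mean on the tree. Our moment assumption allows $g=\log(1/R_1R_2)$ and $g=\log(1+s^2/(LR_1R_2)^2)$. The second limit tends to zero as $L\to\infty$, which gives $\res(U)\le L\eps$. The bound on $\sum p_{ij}$ follows from that on $|E|$ by conditional concentration. The supremum in \eqref{eq:typical} is bounded by Bernstein's inequality on the net $\Sigma$, since the summands are at most $1/\eps$ and have bounded mean.

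The Wasserstein condition holds whp for independent uniform points. To bound $\tau_i=\tau_i(U)$, write $U_j=t_jU_i+(1-t_j^2)^{1/2}\vartheta_j$. Given $X_i$, the $\vartheta_j$ are independent and uniform on the equator of $U_i$, and independent of the $t_j$ and of $N(i)$. We have
\[\Delta(U_B)\ge\Delta(\vartheta_B)\prod_{j\in B}(1-t_j^2)^{1/2},\qquad \E\Delta(\vartheta_B)^{-1/2}\le C_d\quad(|B|\le D).\]
The second bound holds because $\Delta(\vartheta_B)$ is a product of independent distances to proper subspaces of $U_i^\perp$. By \eqref{eq:dom}, $n\E[p_{ij}(1-t_j^2)^{-1/4}\mid X_i]\le Cw_i$. Summing over $B$ gives $\E[e^{\tau_i/2}\mid X_i]\le C(1+w_i)^D$. So the $\tau_i$ are uniformly integrable, and their average converges to the mean of $\tau$ on the tree. There $t_j=0$, so $\E[e^{\tau/2}\mid\deg]\le C_d(1+\deg)^D$ and $\E\tau\le2\log C_d+2Dc$. Take $A_d=1+\max(2\log C_d,4D)$.

Finally, $\hat U$ is then spread and $\res(\hat U)\le L\eps$, which implies \eqref{eq:fit}.
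\end{proof}

Let $Kg(u)$ be the average of $g$ over the equator of $u$. Let $(\psi_l)_{l\ge0}$ be an orthonormal basis of spherical harmonics, ordered by degree. By the Funk--Hecke formula on the sphere \cite{DX}, $K\psi_l=\lambda_l\psi_l$, where $\lambda_l$ is the value at zero of the corresponding Gegenbauer polynomial, normalized to equal one at $1$. Thus $\lambda_0=1$, $|\lambda_l|\le1/D\le1/2$ for $l\ge1$, and $\lambda_l\to0$. For $a\in[-1,1]^n$ put $\hat a_l=n^{-1}\sum_ia_iw_i\psi_l(U_i)$.

\begin{lemma}\label{lem:mix}
For every $\kappa>0$,
\[\lim_{N\to\infty}\limsup_{n\to\infty}\P\Big(\sup_{a,b\in[-1,1]^n}\Big|\frac1n\sum_{i\ne j}p_{ij}a_ib_j-c\sum_{l\le N}\lambda_l\hat a_l\hat b_l\Big|>\kappa\Big)=0.\]
\end{lemma}

\begin{proof}
For independent latent points $X,X'$, put
\[g(X,X')=nf_n(\ip X{X'})-cww'\sum_{l\le N}\lambda_l\psi_l(U)\psi_l(U'),\qquad \|g\|_\square=\sup_{|a|,|b|\le1}|\E[g(X,X')a(X)b(X')]|.\]
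Fix the two norms. The law of $\ip U{U'}$, weighted by $nf_n$, converges weakly to $cww'\delta_0$ and has mass at most $Cww'$. The normalized Gegenbauer polynomials are bounded by one and, as $d\ge3$, tend to zero uniformly on $[-1/2,1/2]$. So the eigenvalues of the kernel $nf_n$ on $L^2(\sigma)$ converge to $cww'\lambda_l$, uniformly in $l$. Integrating the operator norm over the norms gives $\limsup_n\|g\|_\square\le c\sup_{l>N}|\lambda_l|$.

With independent signs $\epsilon_i$, we also have
\[\E\sup_{a,b}\Big|\frac1{n^2}\sum_{i\ne j}g(X_i,X_j)a_ib_j\Big|\le C\|g\|_\square+C\,\E\Big|\frac1n\sum_i\epsilon_ig(X_i,X')\Big|.\]
Indeed, averaging over a random bipartition of $[n]$ reduces the left side, up to a factor $4$, to two independent samples. The supremum is then $\sup_bn^{-2}\sum_i|\sum_jg(X_i,X'_j)b_j|$. Symmetrization and contraction replace the average over $i$ by an expectation, at the cost of the last term. The same step then removes the second sample.

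The last term tends to zero. The part $nf_n$ contributes $O(\sqrt{\rho_n})$ by a variance bound, and the finite-rank part is handled by the law of large numbers. The omitted diagonal is $O(n^{-2}\sum_iw_i^2)=o_\P(1)$.
\end{proof}

We use the following case of \cite[Thm.~1]{LLM}, applied to the incidence graph of nodes and edges.

\begin{theorem}[Leconte--Lelarge--Massouli\'e]\label{thm:LLM}
Let graphs with $(c/2+o(1))n$ edges converge locally to the unmarked tree of Proposition \ref{prop:local}. Give the nodes independent capacities $b_i$ with a common law on $\{D-1,D\}$. The largest number of edges that can be assigned to one of their ends within these capacities, divided by $n$, converges to
\[\inf\Big\{\E\min(b,\Poi(czw))+\tfrac c2(1-z)^2:\ z\in[0,1],\ z=\E[w\1\{\Poi(czw)\ge b\}]\Big\}.\]
\end{theorem}

By the max-flow min-cut theorem, the number of unassigned edges is $\max_S(e(S)-\sum_{i\in S}b_i)$. The fixed points $z$ correspond to the critical points $x=cz$ of the function maximized on the right below, and include $0$. Hence, in probability,
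\begin{equation}\label{eq:LLM}
\frac1n\max_S\Big(e(S)-\sum_{i\in S}b_i\Big)\to\max_{x\ge0}\Big(\E(\Poi(xw)-b)^+-\frac{x^2}{2c}\Big).
\end{equation}

\begin{lemma}\label{lem:pex}
Suppose that $a(s)+b(t)=g(s+t)$ on a compact set $W\subset\R^2$ of positive measure, and that $a$ is measurable and bounded on the first projection of $W$. Then $a$ agrees with an affine function on a subset of that projection of positive measure.
\end{lemma}

\begin{proof}
Choose a square $I\times J$ in which $W$ has density above $0.99$. For small $|h|$, at least nine tenths of its points satisfy $(s+h,t),(s,t+h)\in W$. At these points $a(s+h)-a(s)=b(t+h)-b(t)$. Fixing a suitable $t$, we find a unique number $\ell(h)$ such that $a(s+h)-a(s)=\ell(h)$ for at least nine tenths of the $s\in I$, with $s$ and $s+h$ in the projection. Intersecting three such sets shows that $\ell$ is additive near zero. It is bounded, so it is linear there. By Fubini's theorem, some $s$ satisfies $a(s+h)=a(s)+\ell(h)$ for a set of $h$ of positive measure.
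\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Fix $x\ne0$, of weight $w$. Describe another point $X'$ by its norm, the number $s=\ip x{X'}/\eps$, and the direction of its projection on $x^\perp$. In these variables the law of $X'$, weighted by $nf_n(\ip x{X'})$, converges in total variation to $cw$ times the stated law of a child. This follows from \eqref{eq:regime} and dominated convergence.

Now explore the graph from one or two roots, as in \cite{BJR}, stopping after a bounded number of nodes. The non-edges already seen change the density of an unexplored point by a factor $1+O(\rho_n)$. A further edge between explored nodes has probability $O(\rho_n)$. So the explorations converge to independent copies of the tree, which gives local convergence in probability. The expected degree converges to $c$, the mean of the limiting degree, and this gives uniform integrability.
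\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sizes}]
Write $V(c)=\max\Lambda_c$. Since $S_t$ maximizes $e(S)-t|S|$, \eqref{eq:LLM} gives
\begin{equation}\label{eq:nearmax}
e(S_t)-D|S_t|\ge n\big(V(c)-|t-D|-o_\P(1)\big).
\end{equation}

\emph{Upper bound.} Give each node capacity $D-1$ with probability $h$, and $D$ otherwise. The limit in \eqref{eq:LLM} becomes $V_h=\max_x\{\Lambda_c(x)+h\P(\Poi(xw)\ge D)\}$. Testing with $S=S_{D-\eta}$ gives
\[V_h\ge V(c)-\eta+h|S_{D-\eta}|/n-o_\P(1).\]
As $h\to0$, the maximizers for $V_h$ accumulate at maximizers of $\Lambda_c$. Hence $\limsup(V_h-V(c))/h\le\theta_+(c)$. Choose $h$ small and then $\eta\ll h$.

\emph{Lower bound.} Put $S'=S_{D+2\eta}$. Delete each edge with probability $h$ and test \eqref{eq:LLM} for the thinned graph with $S'$. By \eqref{eq:nearmax},
\[V((1-h)c)\ge V(c)-2\eta-h\,e(S')/n-o_\P(1).\]
If $x_h$ maximizes $\Lambda_{(1-h)c}$, then $V(c)-V((1-h)c)\ge hx_h^2/(2c)$ and $\liminf_{h\to0}x_h\ge x_-$. So, for any $\kappa'>0$ and small $\eta$, whp $e(S')/n\ge x_-^2/(2c)-\kappa'$.

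Let $T(G)=\cl^k(S_{D+\eta}(G))$, which increases with $G$. Let $ij$ be an edge of $G[S']$ whose neighbourhood of radius $k+1$ is a tree. We claim that $i,j\in T(G-ij)$. Deleting $ij$ lowers the loads by a total of one, so $W=S'\setminus S_{D+\eta}(G-ij)$ has fewer than $k$ nodes. Suppose that $i\in W$, and root its component in $(G-ij)[W]$ at $i$. This is a tree that avoids $j$. Every node of $S'$ has at least $D+1$ neighbours in $S'$, because all its load comes from such edges. Discard the parent, or $j$ in the case of the root. Each remaining neighbour in $S'$ is a child or lies in $S_{D+\eta}(G-ij)$. Induction from the leaves proves the claim for $i$, and likewise for $j$.

Given the points, the edge $ij$ is independent of $G-ij$. By \eqref{eq:equi} and Lemma \ref{lem:mix},
\[\E\,e(S')-o(n)\le\E\sum_{i<j}p_{ij}\1\{i,j\in T(G)\}=\big(c\,z(T)^2/2+o(1)\big)n.\]
Expectations converge here because $n^{-1}\sum_{i<j}p_{ij}\to c/2$ in $L^1$. Thus $(cz(T))^2\ge x_-^2-2c\kappa'$.

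Finally, a fixed node $v$ has asymptotically $\Poi(cz(T)w_v)$ neighbours in $T(G-v)\subset T(G)$. To see this, replace the indicator of $T(G-v)$ by a function of a ball of fixed radius. The node $v$ is unlikely to be adjacent to a node where the two differ, since $X_v$ is independent of $G-v$ and $\E[p_{vj}\mid X_j]\le Cw_j/n$. Then apply Proposition \ref{prop:local}. The constant limit of $|\cl(T)|/n$ is therefore at least $\P(\Poi(cz(T)w)\ge D)$, which exceeds $\theta_-(c)-\kappa$ for small $\kappa'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $J$ contain each element of $[n]$ independently with probability $q=1/\log M$. Define
\[H_i^J=\sum_{B\subset J}q^{-|B|}a_{i,B},\qquad b_i^J=\sum_{B\subset J}q^{-|B|}b_{i,B},\qquad W_J=\prod_{i\in I\setminus J}\1_{\Omega_i}(\omega_i)\frac{H_i^J}{b_i^J}.\]
Given $\omega_{J\cap I}$, the factors of $W_J$ are independent and have mean at most one. Hence $\int W_J\,d\mu^{\otimes I}\le1$.

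Fix $\omega\in\prod_i\Omega_i$. We have $\E_JH_i^J=H_i$ and $\E_Jb_i^J=b_i$. Since $a_{i,B'}\le\beta^{|B\cap B'|}a_{i,B'\setminus B}$ and $\beta\le q$,
\[\operatorname{Var}_JH_i^J\le\sum_{B\cap B'\ne\emptyset}q^{-|B\cap B'|}a_{i,B}a_{i,B'}\le2^D\frac\beta qH_i^2.\]
Also $H_i^J\ge1$. Chebyshev's inequality therefore gives
\[\E_J\log H_i^J\ge\log H_i-\log2-2^{D+2}\frac\beta q\log M\ge\log H_i-C_D.\]
Jensen's inequality gives $\E_J\log b_i^J\le\log b_i$. The event $i\notin J$ is independent of $H_i^J$ and $b_i^J$, so
\[\log\E_JW_J\ge\E_J\log W_J\ge(1-q)\sum_{i\in I}(\log H_i-C_D-\log b_i).\]
As $q\log H_i\le1$, we obtain $\prod_iH_i\le e^{(C_D+1)n}\prod_ib_i^{1-q}\,\E_JW_J$. Integrate over $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:surplus}]
Let $\bar\Delta(s_B)$ be the supremum of $\Delta(u_B)$ over all $u_B$ with $\bar u_B=s_B$. A \emph{frame} consists of a set $S$, labels $s\in\Sigma^S$, and sets $B_i\subset S\setminus\{i\}$ of size $D$, for $i\in S$. We require the $D|S|$ pairs $\{i,j\}$, $j\in B_i$, to be distinct, and
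\begin{equation}\label{eq:frame}
\prod_{i\in S}\Big(\bar\Delta(s_{B_i})\prod_{j\in B_i}k_\eps(s_i,s_j)\Big)\ge e^{-C_1n}|\Sigma|^{|S|}.
\end{equation}
Since $|\Sigma|\asymp\eps^{-D}$, we can fix $C_1$ so that \eqref{eq:frame} holds whenever these pairs are edges, $u$ satisfies \eqref{eq:fit}, and $s=\bar u_S$.

Apply Lemma \ref{lem:count} with $I=S$, with the uniform measure on $\Omega=\Omega_i=\Sigma$, and with
\[a_{i,B}=\bar\Delta(s_B)\prod_{j\in B}p_{ij}k_\eps(s_i,s_j)\quad\text{if }B\subset S,\qquad a_{i,B}=0\quad\text{otherwise}.\]
We may take $\beta=\rho_n/\eps\le C/(n\eps^2)$ and $M=n^{2D}$, so \eqref{eq:regime} gives $\beta\log^2M\to0$. The average over $\Sigma$ of a product of at most $D$ factors $k_\eps$ is at most $C$ times its integral over $\Sp$. So Lemma \ref{lem:int} allows $b_{i,B}=C\prod_{j\in B}p_{ij}$, and $1\le b_i\le C\exp(\sum_jp_{ij})$. Using \eqref{eq:frame} and summing over $S$, we get
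\begin{equation}\label{eq:frames}
\sum_{\text{frames}}\ \prod_{i\in S}\prod_{j\in B_i}p_{ij}\le e^{Cn}.
\end{equation}

Suppose that the conclusion fails for $S$ and $u$. In the allocation that witnesses overbracing, scale down the mass received by each node to exactly $D$. Each edge now gives away at most $D/(D+\eta)$. Consider the polytope of assignments in which each node receives $D$ and each edge gives at most one. Its constraint matrix is the incidence matrix of a bipartite graph, so its vertices are integral. Our fractional assignment is thus an average of integral ones. One of them leaves unused at least $r=\lceil\kappa'n\rceil$ edges of $\mathcal Z(S,\bar u_S)$, where $\kappa'=\kappa\eta/(D+\eta)$.

So $G$ contains a frame together with $r$ further edges from its set $\mathcal Z$. By \eqref{eq:frames} and independence, the expected number of such structures is at most $e^{Cn}(\gamma n)^r/r!$. This is at most $e^{-n}$ for small $\gamma$.
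\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Put $P_n=n^{-1}\sum_{i\ne j\in S}p_{ij}\delta_{(Z_i,Z_j)}$. The masses of $\pi_n,Q_n,P_n$ are bounded whp. By Skorokhod's theorem, we may assume that the three measures converge almost surely along a subsequence, to $\pi,Q,P$. Passing to a further subsequence, we may assume that each of countably many events that hold whp holds for all large $n$. By \eqref{eq:equi}, $\pi$ has first marginal $z\sigma$.

(a) Apply Lemma \ref{lem:mix} to $a_i=\1_S(i)F_1(Z_i)$ and $b_i=\1_S(i)F_2(Z_i)$, with $F_1,F_2$ continuous. It gives
\[P(F_1\otimes F_2)=c\sum_l\lambda_l\,\pi(F_1\psi_l)\,\pi(F_2\psi_l)=cz^2P_\pi(F_1\otimes F_2).\]
Hence $P=cz^2P_\pi$. Since $z>0$, the set $S$ has linear size. As $e(S)\ge D|S|$, we have $Q\ne0$.

Fix $\kappa>0$ and take $\gamma$ from Proposition \ref{prop:surplus}. Let $F$ be a symmetric continuous function of two labels, with values in $[0,1]$. For a given $\zeta$, let $\mathcal Z(S,s)$ be the set of pairs in $S$ at which $F\ge1/2$, computed with the labels $(U_i,\zeta(U_i,s_i))$. If $\sum_{\mathcal Z(S,s)}p_{ij}>\gamma n$, replace this set by the empty set. Rounding $\hat U$ to $\Sigma$ changes $F$ by $o(1)$. A union bound over the $n^{O(1)}$ maps $\zeta$ shows that whp
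\[P_n(F)<\gamma/4\quad\Longrightarrow\quad Q_n(F>3/4)\le2\kappa.\]
We require this for all rational $\kappa$ and a countable dense family of $F$. A compact symmetric set with $P$-measure zero is contained in $\{F>3/4\}$ for some $F$ in the family with $P(F)<\gamma/4$. Its $Q$-measure is therefore at most $2\kappa$, for every $\kappa$. Both measures are symmetric, so $Q\ll P$.

(b) We first prove the following statement by sprinkling.

\smallskip
\noindent\emph{Claim.} For each $\kappa>0$ there is $\gamma>0$ such that whp the following holds. If $s\in\{\pm1\}^S$ and $\varsigma\in\{\pm1\}$ satisfy $s_is_j=\varsigma$ on all but $\gamma n$ edges of $G[S]$, then $\varsigma=1$ and $\min(z_+,z_-)\le\kappa$, where $z_\pm=n^{-1}\sum_{s_i=\pm1}w_i$.
\smallskip

Extend $s$ by zero. For fixed $N$, duality and \eqref{eq:equi} give $\sum_{l\le N}\hat s_l^2\le z^2+o_\P(1)$, uniformly in $s$. Since $\hat s_0=z_+-z_-$ and $|\lambda_l|\le1/2$ for $l\ge1$,
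\[-z^2/2-o_\P(1)\le\sum_{l\le N}\lambda_l\hat s_l^2\le z^2-2z_+z_-+o_\P(1).\]
Apply Lemma \ref{lem:mix} to $s$ and to $\1_S$. There is $\kappa_1>0$ such that whp, for every $(s,\varsigma)$ that violates the conclusion, the pairs in $S$ with $s_is_j\ne\varsigma$ have $\sum p_{ij}\ge\kappa_1n$.

Condition on the points and on $G_1$. Each pair is then an edge of $G$ independently, with probability at least $hp_{ij}$. If $\gamma\le h\kappa_1/2$, Chernoff's bound shows that a given violating $(s,\varsigma)$ satisfies the hypothesis with probability at most $e^{-h\kappa_1n/8}$. We need only consider those that satisfy it on $G_1[S]$. Each is determined by $\varsigma$, by its exceptional edges in $G_1[S]$, and by one sign per component. Every component of $G_1[S]$ contains a cycle, so there are $o(n)$ components by Proposition \ref{prop:local}. The number of candidates is at most $2^{o(n)}\sum_{r\le\gamma n}\binom{\lceil Ln\rceil}r$, and a union bound proves the claim for small $\gamma$.

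Now let $\Gamma$ be closed. Set $s_i=1$ exactly when $Z_i$ lies in a small neighbourhood of $\Gamma$ with $\pi$-null boundary. By (a), the marginals of $Q$ do not charge this boundary. Let $n\to\infty$ and then shrink the neighbourhood. The claim with $\varsigma=1$ gives (b). With $\varsigma=-1$ it shows that
\begin{equation}\label{eq:nonbip}
Q\text{ is not carried by }(\Gamma\times\Gamma^c)\cup(\Gamma^c\times\Gamma).
\end{equation}

(c) The marginals of $Q$ are nonzero and absolutely continuous with respect to $\pi$. So some $\Gamma$ in the family has $\pi(\Gamma)>0$, and $Q$ puts no mass between $\Gamma\cup\Gamma^*$ and its complement. By (b), $\Gamma\cup\Gamma^*$ carries $\pi$. If $\Gamma\ne\Gamma^*$, this contradicts \eqref{eq:nonbip}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
We treat both parts together. ``The relation'' means $y\perp y'$ in (a) and $\ip yv+\ip u{y'}=0$ in (b).

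\emph{Step 1: reduction to maps.} We show that, for almost every $u$, only countably many $y$ satisfy the relation with positive probability over $(v,y')$. It suffices to show that the events corresponding to distinct $y$ are almost surely disjoint. In (b) their intersection forces $v$ to be orthogonal to a nonzero vector of $u^\perp$, which has probability zero.

In (a), draw $u\sim\sigma$ and then $D$ conditionally independent copies $(v_j,y'_j)$. By the Blaschke--Petkantschin formula, $r$ independent uniform unit vectors in a uniformly random $r$-dimensional subspace have an absolutely continuous joint law. So $(v_j)$ has such a law. By the assumption on $\pi$, so does $(y'_j)$, and the $y'_j$ are almost surely linearly independent. For almost every $u$, the conditional law of $y'$ therefore charges no subspace of codimension two. This gives the disjointness.

By symmetry, on the relation both $y$ and $y'$ are almost surely atoms, of $\pi_u$ and $\pi_v$ respectively. By the Lusin--Novikov theorem, the atoms form countably many graphs of Borel maps. In (a) these maps are nonsingular, meaning that preimages of null sets are null. Fix two of them, $\Phi$ and $\Psi$, and a set $\mathcal E$ with $m(\mathcal E)>0$ on which $y=\Phi(u)$ and $y'=\Psi(v)$ satisfy the relation. By exhaustion, it suffices to find a subset of $\mathcal E$ of positive measure on which $\Phi$ and $\Psi$ have the required form.

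Shrink $\mathcal E$ so that $u$ and $v$ each range in an open hemisphere. We may then regard $\mathcal E$ as a set of pairs of lines. In (b), we extend the maps homogeneously with degree one, and consider $\Phi(u)$ modulo $u$ and $\Psi(v)$ modulo $v$.

\emph{Step 2: making $\mathcal E$ large.} The group $GL_d(\R)$ acts on orthogonal pairs by $g(u,v)=(gu,g^{-T}v)$ and preserves null sets. We may replace $\mathcal E$ by $g^{-1}\mathcal E$. The maps become $(\Phi\circ g,\Psi\circ g^{-T})$ in (a) and $(g^{-1}\Phi\circ g,g^T\Psi\circ g^{-T})$ in (b).

Let $\mathcal N$ be the group of block lower triangular matrices with identity diagonal blocks of sizes $1,d-2,1$. Let $o$ be the pair formed by the first and last coordinate axes. The map $h\mapsto ho$ is a diffeomorphism from $\mathcal N$ onto the set $\{u_1\ne0,v_d\ne0\}$, which has full measure. So we may view $m$ as a measure on $\mathcal N$, and assume that $\mathcal E$ is a bounded subset of $\mathcal N$. The matrix $t_r=\operatorname{diag}(1,r,\dots,r,r^2)$ fixes $o$, and $t_rht_r^{-1}$ tends to the identity as $r\to0$. By continuity of translations in $L^1(\mathcal N)$, the function
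\[g\mapsto m\big((gt_r)^{-1}\mathcal E\big)=\int\1_{\mathcal E}(g\,t_rht_r^{-1})\,dm(h)\]
converges to $\1_{\mathcal E}$ in $L^1(\mathcal N)$. We may therefore assume that $m(\mathcal E)$ is as close to one as we wish.

\emph{Step 3: a functional equation.} Draw $\be_1,\dots,\be_d,v$ independently and uniformly. For $i<j$, let $u_{ij}$ be the line in the span of $\be_i,\be_j$ that is orthogonal to $v$. Draw $v^{ij}_1,\dots,v^{ij}_{d-2}$ independently and uniformly in $\{\be_i,\be_j\}^\perp$. Each of the pairs
\[(u_{ij},v),\qquad(\be_i,v^{ij}_k),\qquad(\be_j,v^{ij}_k),\qquad(u_{ij},v^{ij}_k)\]
has law $m$, by rotation invariance. By Step 2, all of them lie in $\mathcal E$ with positive probability. Fix the $\be_i$ so that this has positive conditional probability for all $v$ in a set $V$ of positive measure, avoiding the null events mentioned below. Put $\alpha_i=\ip v{\be_i}$. Then $u_{ij}$ is spanned by $\be_i-(\alpha_i/\alpha_j)\be_j$.

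In (a), nonsingularity has three almost sure consequences. Representatives $\be'_i$ of the lines $\Phi(\be_i)$ form a basis. The numbers $\alpha'_i=\ip{\Psi(v)}{\be'_i}$ are nonzero. The $d-2$ lines $\Psi(v^{ij}_k)$ are independent. These lines are orthogonal to $\be'_i$, $\be'_j$ and $\Phi(u_{ij})$, so $\Phi(u_{ij})$ lies in the span of $\be'_i,\be'_j$. Being orthogonal to $\Psi(v)$, it is spanned by $\be'_i-(\alpha'_i/\alpha'_j)\be'_j$. Put $g_i=\log|\alpha'_i|$.

In (b), let $M_0$ be the linear map with $M_0\be_i=\Phi(\be_i)$. Replacing $(\Phi,\Psi)$ by $(\Phi-M_0,\Psi+M_0^T)$, we may assume that $\Phi(\be_i)=0$. The relation shows that $\Psi(v^{ij}_k)$ is orthogonal to $\be_i$ and $\be_j$, and then that $\Phi(u_{ij})$ is orthogonal to every $v^{ij}_k$. So, modulo $u_{ij}$, the vector $\Phi(\be_i-(\alpha_i/\alpha_j)\be_j)$ equals $-F_{ij}(\alpha_i/\alpha_j)\be_i$ for a Borel function $F_{ij}$. Put $\alpha'_i=\ip{\Psi(v)}{\be_i}$ and $g_i=\alpha'_i/\alpha_i$, and use the relation at $(u_{ij},v)$.

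In both cases we obtain Borel functions $F_{ij}$ such that
\[g_i-g_j=F_{ij}(\alpha_i/\alpha_j)\quad\text{on }V.\]
Normalize the representatives so that $\alpha_d=1$, with $\alpha'_d=1$ in (a) and $\alpha'_d=0$ in (b). Then $g_d=0$, so $g_i$ is a function of $\alpha_i$ alone. Shrink $V$ so that the signs of the $\alpha_i$, and in (a) those of the $\alpha'_i$, are constant.

Fix $i<d$. As $d\ge3$, there is another index $j<d$. Discard the null set of points of $V$ whose fibre over $\alpha_i$ is null. Take a compact subset of positive measure on which $g_i$ is bounded, and apply Lemma \ref{lem:pex} to its image under $(s,t)=(\log|\alpha_i|,-\log|\alpha_j|)$. Keep the part of $V$ above the resulting set of $s$. Doing this for each $i$ in turn, we reach a set $V$ of positive measure on which
\[g_i=\gamma_i\log|\alpha_i|+c_i,\qquad i<d.\]

\emph{Step 4: the exponents.} Almost every $v\in V$ has a section of $\mathcal E$ of positive measure, since $(u_{12},v)\in\mathcal E$ and this pair has law $m$. So $\mathcal E'=\mathcal E\cap\{v\in V\}$ has positive measure. Choose $u=\sum x_i\be_i$, with all $x_i\ne0$, whose section of $\mathcal E'$ has positive measure. In (a) we may also assume that $\Phi(u)=[\sum x'_i\be'_i]$ with all $x'_i\ne0$. Nonsingularity of $\Psi$ gives $\gamma_i\neq0$ in that case.

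The section lies in the part $\Pi$ of the affine hyperplane $\sum_{i<d}x_i\alpha_i+x_d=0$ that is inside one open orthant. On the section, the relation says that
\[\sum_{i<d}\pm x'_ie^{c_i}|\alpha_i|^{\gamma_i}\ \text{ is constant in (a)},\qquad\sum_{i<d}x_i\alpha_i(\gamma_i\log|\alpha_i|+c_i)\ \text{ is affine in (b)}.\]
By analyticity this holds on all of $\Pi$. Differentiate along $x_j\partial_i-x_i\partial_j$. In (b) we do so twice. In (a) we differentiate once, equate the logarithms of the absolute values of the two terms, and differentiate again. The result is
\[\frac{x_j(\gamma_i-\gamma_0)}{\alpha_i}+\frac{x_i(\gamma_j-\gamma_0)}{\alpha_j}=0,\]
with $\gamma_0=1$ in (a) and $\gamma_0=0$ in (b). Since $x_d\ne0$, the ratio $\alpha_i/\alpha_j$ is not constant on $\Pi$. Hence $\gamma_i=\gamma_0$ for all $i<d$.

Thus $\Psi$ is linear on $V$. It equals $A^{-T}$ for an invertible $A$ in (a), and $-M^T$ for a matrix $M$ in (b). For almost every $(u,v)\in\mathcal E'$, the section of $\mathcal E'$ at $u$ spans $u^\perp$. The relation then forces $\Phi(u)=[Au]$ in (a), and $\Phi(u)=Mu$ modulo $u$ in (b). Subtracting a multiple of the identity makes $M$ traceless.
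\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We may assume that $\theta_-(c)>0$ and $\delta_n\to0$. Take $G_1$ and $S$ as in Section \ref{sec:limits}. Limits of maximizers are maximizers, so $\liminf_{h\to0}\theta_-((1-h)c)\ge\theta_-(c)$. By Proposition \ref{prop:sizes}, we can choose $h$ and then $\eta$ so that $z>0$ and whp $|\cl^{k+1}(S)|\ge(\theta_-(c)-\kappa)n$, for any given small $\kappa>0$. It suffices to locate all but $o_\P(n)$ nodes of this closure. By \eqref{eq:fit},
\begin{equation}\label{eq:small}
|\ip{U_i}{U_j}|+|\ip{\hat U_i}{\hat U_j}|=o(\delta_n)\quad\text{on all but }o(n)\text{ edges}.
\end{equation}
We argue along the almost surely convergent subsequences of Proposition \ref{prop:limit}, which is enough for convergence in probability.

\emph{Consistency on $S$.} Use the labels $Z_i=(U_i,[\hat U_i])$. The second marginal of $\pi$ is absolutely continuous, because $\hat U$ is spread and the weights are uniformly integrable. By \eqref{eq:small}, $Q$ is carried by $\{y\perp y'\}$. Distinct sets $\Gamma_A$ meet above a null set of $u$. Propositions \ref{prop:limit}(a), \ref{prop:rigid}(a) and \ref{prop:limit}(c) show that $\pi$ is carried by one $\Gamma_A$, with $A=A^{-T}$ in $PGL_d(\R)$. So $A^TA$ is scalar, and we may take $A$ orthogonal. It follows that
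\begin{equation}\label{eq:consistent}
\min_{O\in O(d)}\frac1n\sum_{i\in S}\dist(\hat U_i,OU_i)\to0\quad\text{in probability}.
\end{equation}

\emph{The rate on $S$.} Fix an $\eps_n$-net of $O(d)$ of polynomial size. Let $r_n$ be the least of the numbers $2^j\delta_n$, $j\ge0$, with the following property: for some $O_n$ in the net, the nodes with $\dist(\hat U_i,O_nU_i)\le r_n$ carry at least half of the weight of $S$. By \eqref{eq:consistent}, $r_n\to0$. An orthogonal matrix that fixes a set of lines of positive measure is $\pm I$. So, by \eqref{eq:equi}, $O_n$ is asymptotically equal, up to sign, to the minimizer in \eqref{eq:consistent}. Put
\[V_i=O_n^{-1}\hat U_i,\qquad t_i=\ip{V_i}{U_i},\qquad\xi_i=t_i(V_i-t_iU_i)/r_n\in U_i^\perp.\]
For all but $o(n)$ nodes of $S$ we have $t_i^2\to1$ and $r_n\|\xi_i\|\to0$. Expand the inner product of the vectors $t_iV_i=t_i^2U_i+r_n\xi_i$ and use \eqref{eq:small}. On all but $o(n)$ edges of $G[S]$ this gives
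\[\ip{\xi_i}{U_j}+\ip{U_i}{\xi_j}=o(1+\|\xi_i\|+\|\xi_j\|).\]

Now use the labels $Z_i=(U_i,\xi_i/(1+\|\xi_i\|))\in\Sp\times\B^d$. They are allowed, since there are polynomially many choices of $(O_n,r_n)$ and the Lipschitz constant is $O(1/r_n)=o(1/\eps_n)$. The limit $\pi$ is carried by $\{y\perp u\}$, and $Q$ is carried by
\[(1-\|y'\|)\ip yv+(1-\|y\|)\ip u{y'}=0.\]
If $\|y\|=1>\|y'\|$, this forces $v\perp y$, which is a $P_\pi$-null event. By Proposition \ref{prop:limit}(a) and (b), $\pi$ is carried by $\{\|y\|=1\}$ or by its complement. At least half of the weight has $\|\xi_i\|\le1$, so it is the complement.

We may thus return to the coordinate $\xi=y/(1-\|y\|)$. Distinct sets $\Gamma'_M$ meet above a null set of $u$. Propositions \ref{prop:rigid}(b) and \ref{prop:limit}(c) show that $\pi$ is carried by one $\Gamma'_M$ with $M=-M^T$. So $\xi_i=MU_i+o(1)$, and hence
\[\dist\big(\hat U_i,O_ne^{r_nM}U_i\big)=o(r_n)\]
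for all but $o(n)$ nodes of $S$. The matrix $O=O_ne^{r_nM}$ is orthogonal, and it lies within $\eps_n=o(r_n)$ of the net. Minimality now forces $r_n=\delta_n$ for large $n$. Thus the error is $o(\delta_n)$ on all but $o(n)$ nodes of $S$.

\emph{The closure.} Suppose that $\dist(\hat U_j,OU_j)=o(\delta_n)$ for all but $o(n)$ nodes of a set $T$. Each $i\in\cl(T)\setminus T$ has a set $B$ of $D$ neighbours in $T$. By \eqref{eq:small} and uniform integrability of the degrees, for all but $o(n)$ such $i$, both $\hat U_i$ and $OU_i$ have inner product $o(\delta_n)$ with every $OU_j$, $j\in B$. Both are then within $o(\delta_n)/\Delta(U_B)$ of the line orthogonal to these vectors. Since $1/\Delta(U_B)\le e^{\tau_i(U)}$ and $\sum_i\tau_i(U)=O(n)$, the error is $o(\delta_n)$ on all but $o(n)$ nodes of $\cl(T)$. Iterate $k+1$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix $\kappa>0$ and take $\eta$ from Proposition \ref{prop:sizes}. We show that whp $\mathcal A_\delta(\tilde U)<\theta_+(c)+2\kappa$, for a small constant $\delta>0$. We work on the events of Proposition \ref{prop:sizes} and Lemma \ref{lem:typical}.

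If the bound fails, at least $\kappa n$ of the located nodes lie in $I=[n]\setminus S_{D-\eta}$. In a balanced allocation, the edges that meet $I$ give all their mass to $I$. By integrality, this allocation is an average of orientations of these edges, with heads in $I$ and in-degrees at most $D$. In this average each node of $I$ has in-degree less than $D$ with probability at least $\eta/D$. So one orientation has in-degree at most $D-1$ on a set $T\subset I$ of at least $\kappa\eta n/D$ located nodes.

Now fix deterministic sets $T\subset I$ with $|T|\ge\kappa\eta n/D$, and fix $O$ in a $\delta$-net of $O(d)$. Let $\mathcal B$ be the event that the conclusions of Lemma \ref{lem:typical} hold, that the edges meeting $I$ have such an orientation, and that $\dist(\tilde U_i,OU_i)\le2\delta$ on $T$. Condition on all norms, on $U_{I^c}$, on $G[I^c]$, and on any randomness of the estimator. Then $\tilde U$ is a function of the set $F$ of edges meeting $I$. Let $q(F)$ be the conditional probability that $\mathcal B$ occurs with this edge set. By the Cauchy--Schwarz inequality,
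\begin{equation}\label{eq:CS}
\Big(\sum_Fq(F)\Big)^2\le\sum_Fn^{-|F|}\sum_Fn^{|F|}q(F)^2\le e^{n/2}\sum_Fn^{|F|}q(F)^2.
\end{equation}

For each relevant $F$ fix an orientation as above, with in-neighbourhoods $B_i$. The family $(B_i)$ determines $F$. On $\mathcal B$, the bounds \eqref{eq:dom}, \eqref{eq:fit} and \eqref{eq:typical} give
\[\prod_{ij\in F}p_{ij}\le e^{Cn}\prod_{i\in I}\Big(\Delta(U_{B_i})\prod_{j\in B_i}\frac{k_\eps(U_i,U_j)}n\Big).\]
Bound the factors of the non-edges by one, and write $q(F)^2$ as an integral over two copies $u_I,u'_I$ of $U_I$. Put $u_j=u'_j=U_j$ for $j\notin I$. Both copies are close on $T$ to the same estimate, so $\dist(u_i,u'_i)\le4\delta$ for $i\in T$.

Apply Lemma \ref{lem:count} with $\Omega=\Sp\times\Sp$, $\mu=\sigma\otimes\sigma$ and
\[a_{i,B}=\Delta(u_B)\Delta(u'_B)\prod_{j\in B}\frac{k_\eps(u_i,u_j)k_\eps(u'_i,u'_j)}n,\]
except that $a_{i,B}=0$ when $i\in T$ and $|B|=D$. Take $\Omega_i=\{\dist(u,u')\le4\delta\}$ for $i\in T$, and $\Omega_i=\Omega$ otherwise. The hypotheses hold with $\beta=1/(n\eps^2)$ and $M=n^{2D}$. Lemma \ref{lem:int} allows $b_{i,B}=Cn^{-|B|}$ for $i\notin T$ and $b_{i,B}=C\delta n^{-|B|}$ for $i\in T$. Therefore
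\[\sum_Fn^{|F|}q(F)^2\le e^{Cn}\int_{\prod_i\Omega_i}\prod_{i\in I}H_i\,d\mu^{\otimes I}\le e^{Cn}\delta^{|T|/2}.\]
By \eqref{eq:CS}, $\P(\mathcal B)\le e^{Cn}\delta^{\kappa\eta n/(4D)}$, with $C$ independent of $\delta$. There are at most $4^nC(\delta)$ choices of $(I,T,O)$. A union bound finishes the proof for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Fix $\kappa>0$ and let $\delta=r\eps$, with $r\in(0,1)$ a small constant. Suppose that \eqref{eq:typical} holds and $\mathcal A_\delta(\tilde U)\ge\kappa$. Since $|E|\le Ln$, the located nodes contain an independent set $T$ of size at least $\kappa_1n$, where $\kappa_1>0$ depends only on $\kappa$ and $L$.

Fix $T$, and fix $O$ in a $\delta$-net of $O(d)$. Condition on the norms, on $U_{T^c}$, on $G[T^c]$, and on any randomness of the estimator. The estimator is then a function of the neighbourhoods $B_i\subset T^c$, $i\in T$. The integral of $\prod_{j\in B}k_\eps(u,U_j)$ over any $\dist$-ball of radius $2\delta$ is at most $C^{1+|B|}r^D$ times its integral over $\Sp$. To see this, compare with the concentric ball of radius $2\eps$, on which each factor varies by a bounded ratio.

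Sum over the neighbourhoods, using \eqref{eq:dom} and \eqref{eq:typical}. The probability that \eqref{eq:typical} holds, $T$ is independent, and $\dist(\tilde U_i,OU_i)\le2\delta$ on $T$ is at most
\[e^{Cn}\prod_{i\in T}\Big(Cr^D\int\exp\Big(\frac Cn\sum_{j\notin T}k_\eps(u,U_j)\Big)d\sigma(u)\Big)\le e^{Cn}r^{D\kappa_1n}.\]
There are $2^nn^{O(1)}$ choices of $(T,O)$. For small $r$ a union bound gives $\mathcal A_{r\eps}(\tilde U)<\kappa$ whp.
\end{proof}

\end{document}
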